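# Prefix-Tuning by Deletion: Arbitrary Output Sequences from the KV Cache of a Random Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Known constructions for controlling a Transformer through its key–value (KV) cache write specially designed vectors into it. We ask whether writing is needed: *given the honestly computed cache of an arbitrary text, can the output be dictated just by deleting tokens from that cache?* We answer this for Transformers with Gaussian weights, absolute positional embeddings, and a fixed number of layers and heads. Let the text have $n$ tokens, let $T\ge1$ be the inverse attention temperature, and put $\Psi=\min\{\ln n,\,T\sqrt{\ln n}\}$. Assume that the width is at least $\max\{T,C\ln n\}$ and that the width and vocabulary size are at most $e^{c\Psi}$. With high probability, every input-output pair of total length up to $e^{c\Psi}$ is then realized by a token mask shared by all layers and heads. Conversely, most outputs longer than $e^{C\Psi}$ cannot be produced with a non-negligible margin, even if each head may separately delete, duplicate and re-pair its keys and values. We obtain the corresponding law when keys may also be perturbed. Under explicit separation assumptions, the positive result extends to datasets and arbitrary lower layers. With further single-token and logit assumptions, a head-by-head version holds for pretrained models whose last key matrices carry Gaussian noise.

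## 1 Introduction

A large language model (LLM) remembers its context through the KV cache. Prefix-tuning (Li and Liang, 2021) adapts a frozen model by choosing the contents of this cache. Lam, Wang and Zhou (2026) recently showed how much control this gives. Under mild conditions, any output that a pretrained model can produce from some input can be forced on another input by an explicitly constructed prefix. They also describe the resulting attack on LLM memory, in which a malicious prefix is planted in the cache.

There is an obvious defense against that attack: accept only entries that the model itself computed from a trusted text. Serving systems, however, routinely *delete* entries to save memory (Zhang et al., 2023; Xiao et al., 2024), and whatever survives a deletion passes this test. This raises the following question.

**Problem 1.** Given a Transformer and the KV cache of a text that we did not choose, for which input-output pairs $(\mathtt x,\mathtt y)$ can we delete tokens from the cache so that the model answers $\mathtt x$ with $\mathtt y$?

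Earlier results do not answer it, for three reasons. (i) **Designed vectors:** Expressiveness theorems for prefixes and soft prompts choose their vectors freely (Wang et al., 2023; Petrov et al., 2024; Hsu and Lai, 2026; Lam et al., 2026). Deletion cannot create, rescale or repeat a vector. (ii) **Coupled heads:** Attention matching solves a separate system for each head. Deleting a token affects all heads in all layers at once. (iii) **Loose limits:** The bound of Meyer et al. (2026) for prompts of unrestricted length takes effect only at output lengths exponential in the width.

Some assumption on the weights is unavoidable, since deletion does nothing when the value matrices vanish. For Gaussian weights and a broad range of sizes, we determine the length up to which deletion dictates the output, within a constant factor in the exponent. This length is $\exp(\Theta(\sqrt{\ln n}))$ at the standard attention temperature. It is $n^{\Theta(1)}$ once the attention logits have standard deviation of order $\sqrt{\ln n}$ or more. The content of the cached text does not matter.

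Our contributions are as follows.

- For Gaussian Transformers of fixed depth and head count, we prove that a single token mask can dictate the output, and we prove a matching limit on the output length (Theorem 2.1). The mask is found without training.
- We extend the construction to datasets on models that are not fully random. One extension allows arbitrary lower layers that keep the relevant states separated (Theorem 5.1). The other needs noise only in the last key matrices, but deletes head by head and also assumes that each target token can be elicited by itself (Theorem 5.2).

The results are asymptotic, and we report no experiments.

## 2 Background

### 2.1 Transformer Notations

Let $\mathcal V$ be a vocabulary with $|\mathcal V|\ge2$. The model has $L$ layers, $H$ heads of dimension $p$ per layer, and width $d=Hp$. We write $|z|$ for the Euclidean norm and $\hat z=z/|z|$. The normalization is $\mathcal N(z)=z/\sqrt{|z|^2+\epsilon_0}$ for a fixed $\epsilon_0\in(0,1]$.

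Token $\mathtt a$ at position $i$ starts in the state $z_i=e_{\mathtt a}+\pi_i$. In each layer, every head computes

$$
(\mathbf q_i,\mathbf k_i,\mathbf v_i)=(W_Qx_i,W_Kx_i,W_Vx_i),\qquad
\mathbf o_i=\frac{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}},\tag{1}
$$

where $x_i=\mathcal N(z_i)$. The layer forms $z_i'=z_i+\sum_hW_O^h\mathbf o_i^h$ and returns $z_i'+\mathrm{MLP}(\mathcal N(z_i'))$. If $z$ is the final state at the last position, token $y$ has logit $\langle\mathbf u_y,\mathcal N(z)\rangle$. Decoding is greedy. A token wins with **margin** $\gamma$ if its logit exceeds all others by at least $\gamma$.

A **Gaussian Transformer** with inverse temperature $T$ has $\mathrm{MLP}(x)=W_2\phi(W_1x)$ with $4d$ hidden units, where $\phi$ is a fixed Lipschitz activation with $\phi(0)=0$. All parameters are independent centered Gaussians with these variances:

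| $e_{\mathtt a},\ \pi_i$ | $W_Q$ | $W_K,\ W_V,\ W_1,\ \mathbf u_y$ | $W_O$ | $W_2$ |
|---|---|---|---|---|
| $1/d$ | $T^2/p$ | $1$ | $1/d^2$ | $1/(4d^2)$ |

This is fan-in initialization, with states rescaled to have norm of order one and the factor $T/\sqrt p$ absorbed into $W_Q$. The standard temperature is $T=1$.

A general model has **scale** $\rho\ge2$ if $\rho$ bounds $H$, $1/\epsilon_0$, the operator norms of the attention matrices, the Lipschitz constants of the MLPs, and the norms $|\mathbf u_y|$.

For $0<\delta\le1$, a family of vectors is **$\delta$-separated** if their norms lie in $[\delta,1/\delta]$ and their directions are pairwise at least $\delta$ apart. Its members are then at least $\delta^2$ apart, and its image under $\mathcal N$ is $\delta/2$-separated.

Constants $c,C>0$ may change between occurrences. They depend only on $L,H,\epsilon_0,\phi$, and on $\delta$ where it appears.

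### 2.2 Prefix-Tuning by Deletion

The model reads a text of $n$ tokens and stores the keys and values of every head. The user input and the generated tokens then occupy the **live** positions $n+1,n+2,\dots$.

A **mask** is a set $S\subseteq[n]$. Under $S$, the sums in (1) at a live position range over $S$ and the live positions up to the current one. All heads and layers use the same $S$. Stored entries are not recomputed, and positions are not renumbered.

To cover small tampering as well, an **$r$-mask** may additionally move each retained key by a vector of norm at most $r$. Pure deletion is the case $r=0$. For comparison, a typical key of a Gaussian Transformer has norm of order $\sqrt p$.

### 2.3 Main Result

Define

$$
\Psi=\min\bigl\{\ln n,\ T(\sqrt{\ln n}+r)\bigr\}.
$$

**Theorem 2.1.** There are $c,C>0$ such that the following holds. Fix any text of $n$ tokens, and draw a Gaussian Transformer with

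$$
1\le T\le d,\qquad 0\le r\le d,\qquad C\ln n\le d\le e^{c\Psi},\qquad |\mathcal V|\le e^{c\Psi}.
$$

**(a)** Let $K=\lfloor e^{c\Psi}\rfloor$. With probability at least $1-e^{-c\Psi}$, every function $f:[K]\times\mathcal V\to\mathcal V$ is implemented by some $r$-mask: after any live sequence $\mathtt w$ of length $i\in[K]$, the token $f(i,\mathtt w_i)$ wins with margin $1$. In particular, every pair $(\mathtt x,\mathtt y)$ with $\mathtt x$ nonempty and $|\mathtt x|+|\mathtt y|\le K$ is realized.

**(b)** With probability at least $1-1/n$, the following holds for every user input of length at most $n$ and every $k\ge e^{C\Psi}$. At most $|\mathcal V|^{k/2}$ of the $|\mathcal V|^k$ outputs of length $k$ can be generated under an $r$-mask with margin $1/d$ at every step. This remains true if each head may use its own list of at most $n$ pairs, each consisting of any of its stored keys, moved by at most $r$, and any of its stored values.

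So the longest output length that can be fully controlled with margin is $e^{\Theta(\Psi)}$:

| Access | Temperature | Controllable length |
|---|---|---|
| Deletion only | $T=1$ | $\exp(\Theta(\sqrt{\ln n}))$ |
| Deletion only | $T\ge\sqrt{\ln n}$ | $n^{\Theta(1)}$ |
| Deletion, and keys moved by $r=\ln n$ | $T=1$ | $n^{\Theta(1)}$ |

In the last row, the relative change to a key tends to zero when $p\gg\ln^2n$. In part (a), one model and one cache serve all targets simultaneously, and the mask depends on the user input only through its length.

## 3 Attention Matching

Like Lam et al. (2026), we specify the attention outputs we want and then match them, using one dedicated key for each decision. The difficulty is that these keys must be *found* in the cache. Which keys are suitable depends on the queries, and the queries depend, through the lower layers, on which tokens we keep.

### 3.1 Matching Equations

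An **$\eta$-approximate run** on a fixed live sequence is a computation in which each head output may differ by at most $\eta$ from the attention formula evaluated on that computation's own states.

**Lemma 3.1.** Suppose the model has scale $\rho$ and all cached keys and values have norm at most $\rho$. The output logits of an $\eta$-approximate run are within $\Lambda\eta$ of the exact ones, where $\Lambda=\rho^{CL}$ and $C$ is absolute. This also holds if cache entries carry positive multiplicities.

*Proof.* Let $\Delta$ be the largest difference between the two runs' states entering a layer. The map $\mathcal N$ is bounded by $1$ and is $\epsilon_0^{-1/2}$-Lipschitz. So queries, keys and values have norm at most $\rho$ and differ by at most $\rho^2\Delta$.

Attention logits therefore differ by at most $2\rho^3\Delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so head outputs differ by at most $5\rho^4\Delta+\eta$. The states leaving the layer differ by at most $\rho^C(\Delta+\eta)$. Iterate from $\Delta=0$ and apply the readout. $\square$

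Call the first head of the last layer the **steering head**, and all other heads **ordinary**. We break the circular dependence by always keeping a set $S_0$ of tokens, which we call the **ballast**. It outweighs the dedicated tokens in every ordinary head, so the steering head's queries are essentially fixed before those tokens are chosen. In the steering head, a single dedicated token will outweigh the entire ballast.

### 3.2 Converting Selection into Construction

Selecting the best stored vector in a given direction has the same effect as writing a multiple of that direction, up to subgaussian noise. Let $\omega(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$ denote the Gaussian width of a set $A$, where $g$ is a standard Gaussian vector.

**Lemma 3.2.** Let $(x_j)_{j\in J}$ be finitely many distinct points of the unit ball, with Gaussian width $\mu$. Let $\Gamma$ be a standard Gaussian matrix and $e$ a unit vector. Let $j^*$ maximize $\langle e,\Gamma x_j\rangle$, and write

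$$
\Gamma x_{j^*}=\mu e+\xi .
$$

Then $\mathbb P(|\langle b,\xi\rangle|>s|b|)\le2e^{-s^2/2}$ for every fixed vector $b$ and every $s>0$.

*Proof.* Let $M$ be the maximum, and write $b=\alpha e+b^\perp$ with $b^\perp\perp e$. Then

$$
\langle b,\xi\rangle=\alpha(M-\mu)+\langle\Gamma^\top b^\perp,x_{j^*}\rangle .
$$

Both $M$ and $j^*$ are functions of $\Gamma^\top e$, which is independent of $\Gamma^\top b^\perp$. Given $\Gamma^\top e$, the second term is a centered Gaussian of variance at most $|b^\perp|^2$. Also, $M$ is a $1$-Lipschitz function of $\Gamma^\top e$ with mean $\mu$. Gaussian concentration gives $\mathbb Ee^{\theta\langle b,\xi\rangle}\le e^{\theta^2|b|^2/2}$ for all real $\theta$, and the tail bound follows. $\square$

We apply this to the stacked matrix $\Gamma=(W_K;W_V)$. It finds a token whose key points along a given query and whose value promotes a given output.

**Proposition 3.3.** Let $\lambda\ge1$ and $|\mathcal V|\le e^\lambda$. Fix

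- a $\delta$-separated family $(z_t)$ of at most $e^\lambda$ states, and vectors $\bar z_t$ of norm at most $1/\delta$;
- a set $J$ of at least $n/2$ cache positions whose states entering layer $L$ are $\delta$-separated;
- a set $\mathcal C$ of at most $e^\lambda$ vectors in the unit ball.

Draw the steering head, the last MLP and the $\mathbf u_y$ as in a Gaussian Transformer, and put $\mathbf q_t=W_Q\mathcal N(z_t)$. Suppose $\min\{p,\ln n\}\ge C\lambda$. With probability at least $1-e^{-\lambda}$, there are positions $j(t,y)\in J$, for all $t$ and all $y\in\mathcal V$, with these properties.

1. $j(t,y)\ne j(t',y')$ whenever $t\ne t'$.
2. Let $\tilde{\mathbf k}_{t,y}=\mathbf k_{j(t,y)}+r\hat{\mathbf q}_t$. For the query $\mathbf q_t$, the logit of $\tilde{\mathbf k}_{t,y}$ exceeds that of every $\tilde{\mathbf k}_{t',y'}$ with $t'\ne t$, and that of every $W_Kx$ with $x\in\mathcal C$, by at least $c_1T(\sqrt{\ln n}+r)$. Here $c_1>0$ is a constant.
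3. If the state before the last MLP is $\bar z_t+W_O\mathbf v_{j(t,y)}$, then $y$ wins with margin $2$.

In our applications, $z_t$ is a live state entering layer $L$, and $\bar z_t$ is that state plus the contributions of the layer's ordinary heads. The proof is in Appendix B.

### 3.3 Compaction Limits Control

Zweiger et al. (2026) use attention matching to *compact* a cache. Compaction also limits control: if every admissible cache has a short substitute, then few outputs are possible. The next statement holds for arbitrary weights.

**Proposition 3.4.** Fix a model of scale $\rho$, a user input $\mathtt x$, and $0<\gamma\le1$. Consider caches with at most $n$ entries per head, whose keys and values have norm at most $\rho$. Let $\mathcal Y\subseteq\mathcal V^k$ be the set of outputs that some such cache generates with margin $\gamma$, in a run whose attention logits on cache entries all lie in $[-B,B]$. We allow $B=\infty$. With $D=|\mathtt x|+k$ and an absolute constant $C$,

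$$
\ln|\mathcal Y|\le(\rho p/\gamma)^{CL}\Bigl(\ln(2n)+\min\{n,\ e^{4B}\ln(2D)\}\Bigr).
$$

To deduce Theorem 2.1(b), we must rule out masks whose effect on the lower layers aligns later queries with keys and so inflates $B$. We do this by bounding the Gaussian width of the set of all reachable states (Lemma B.1).

## 4 Algorithms

Given the weights, the cache and the rule $f$, the mask of Theorem 2.1(a) is computed as follows. The parameters $R$ and $s$ are specified in Appendix B.

1. Take the first $R^2$ tokens as the ballast $S_0$.
2. For each $t=(i,\mathtt a)\in[K]\times\mathcal V$, process token $\mathtt a$ at position $n+i$ with every ordinary head attending only to $S_0$. Record all its queries.
3. Discard each cache position $j\notin S_0$ that has $\langle\mathbf q,\mathbf k_j\rangle>s|\mathbf q|$ for a recorded query $\mathbf q$ of some ordinary head. Let $J$ be the remaining positions outside $S_0$.
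4. In the steering head, put $\mathbf b_y=W_O^\top\mathbf u_y$. For each $t$ and $y=f(t)$, select
$$
j(t,y)=\arg\max_{j\in J}\ \langle\hat{\mathbf q}_t,\mathbf k_j\rangle+\langle\hat{\mathbf b}_y,\mathbf v_j\rangle.\tag{2}
$$
5. Keep $S_0$ and the selected tokens. If $r>0$, add $r\hat{\mathbf q}_t$ to the steering key selected for $t$.

The procedure uses only forward passes and inner products. Its cost is polynomial in $n$ and the model size.

## 5 Extension to Pretrained Weights and Larger Datasets

The **histories** of a pair $(\mathtt x,\mathtt y)$ are the sequences $(\mathtt x,\mathtt y_1,\dots,\mathtt y_{i-1})$, with targets $\mathtt y_i$. A dataset is **consistent** if equal histories have equal targets, which any deterministic model requires. We index the distinct histories by $t$, write $y_t$ for their targets, and let $D$ be the total number of tokens in the dataset. The state or query of a history is the one at its last position. Let $0<\zeta<1$.

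In the first extension, only the last layer and the readout are random.

**Theorem 5.1.** Let the embeddings and the first $L-1$ layers be arbitrary, of scale $\rho$. Draw the last layer and the $\mathbf u_y$ as in a Gaussian Transformer, with $1\le T\le d$ and $0\le r\le d$. Fix a text and a consistent dataset. Assume that, on entering layer $L$,

- the $n$ cache states are $\delta$-separated, and
- under every mask, the states of the histories are $\delta$-separated.

If $\min\{p,\Psi\}\ge C\ln(\rho dD|\mathcal V|/\zeta)$, then with probability at least $1-\zeta$ some $r$-mask realizes the entire dataset.

In the second extension, all weights are arbitrary, and we add independent $N(0,\sigma^2)$ noise to the entries of the last layer's key matrices. Deletion is now performed head by head, in the last layer only. In place of the range assumption of Lam et al. (2026), we use an assumption about single tokens.

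**Theorem 5.2.** Fix a model of scale $\rho$, a text, a consistent dataset, and numbers $\sigma,T>0$, $B\ge0$, $0<\gamma\le1$. For each history $t$ and last-layer head $h$, let $J_{t,h}$ be a set of $m$ cache positions whose states entering layer $L$ are $\delta$-separated. Assume the following for the unperturbed model with the full cache.

1. If, at history $t$, each head $h$ outputs its stored value at any one position of $J_{t,h}$, then $y_t$ wins with margin $\gamma$.
2. In each last-layer head, the family $(\mathbf q_t/T)_t$ is $\delta$-separated.
3. In head $h$, the logits of these queries on live keys and on keys in $\bigcup_{t'}J_{t',h}$ lie in $[-B,B]$.

Put $\lambda=\ln(\rho D/(\gamma\zeta))$, and suppose

$$
\ln m\ge C\Bigl(\lambda+\frac{(B+\lambda)^2}{\sigma^2T^2}\Bigr).
$$

Then, with probability at least $1-\zeta$, the perturbed model realizes the entire dataset after suitable entries are deleted from each last-layer head.

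The proofs are in Appendix C. We have not tested these hypotheses on trained checkpoints.

## 6 Conclusions

In Gaussian Transformers, choosing which cache tokens survive is enough to dictate the output. In the regime of Theorem 2.1, the controllable length is $e^{\Theta(\Psi)}$. Separate masks for each head, duplication and re-pairing improve at most the constant in the exponent. Checking that each cache entry is authentic therefore does not, by itself, protect the output. Finding the exact constant, treating rotary encodings, and measuring the effect in trained models remain open.

## A Standard Facts

We use the following results (Vershynin, 2018, Chapters 5, 7 and 8; Boucheron et al., 2013, Theorem 5.5). Here $G$ is a standard Gaussian matrix, $\mathrm{rad}(A)=\sup_{a\in A}|a|$, and the constants are absolute.

**(G1) Width.** We have $\omega(\mathrm{conv}A)=\omega(-A)=\omega(A)$ and $\omega(A+A')=\omega(A)+\omega(A')$. A finite set satisfies $\omega(A)\le\mathrm{rad}(A)\sqrt{2\ln|A|}$. If $F$ is $\kappa$-Lipschitz, then $\omega(F(A))\le\kappa\,\omega(A)$ by the Sudakov–Fernique inequality.

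**(G2) Sudakov's inequality.** A set of $m$ points pairwise at least $\delta$ apart has width at least $c\delta\sqrt{\ln m}$.

**(G3) Concentration.** A $\kappa$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\kappa^2/2}$. Each tail beyond $\kappa s$ thus has probability at most $e^{-s^2/2}$.

**(G4) Chevet's inequality.**
$$
\mathbb E\sup_{a\in A,\,a'\in A'}\langle a,Ga'\rangle\le C\bigl(\omega(A)\,\mathrm{rad}(A')+\omega(A')\,\mathrm{rad}(A)\bigr).
$$

**(G5) Gaussian matrices.** If $G$ is $m\times m'$, then $\|G\|\le\sqrt m+\sqrt{m'}+s$ except with probability $e^{-s^2/2}$. For fixed unit vectors $x,x'$ and $0<\theta\le1$, we have $|\langle Gx,Gx'\rangle/m-\langle x,x'\rangle|\le\theta$ except with probability $4e^{-c\theta^2m}$.

By (G5), a Gaussian Transformer satisfies

$$
\|W_Q\|\le CT,\qquad \|W_K\|,\|W_V\|,\|W_1\|,|\mathbf u_y|\le C\sqrt d,\qquad \|W_O\|,\|W_2\|\le C/\sqrt d,\tag{3}
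$$

except with probability $C|\mathcal V|e^{-d}$.

## B Proof of the Main Theorem

### B.1 Proof of Proposition 3.3

Every union bound below has at most $Ce^{3\lambda}$ terms. Suitable constants therefore make the total failure probability at most $e^{-\lambda}$.

**Directions.** Since $p\ge C\lambda$, (G5) gives the bounds (3) for the matrices being drawn. It also shows that $(\mathbf q_t/T)$ is $c$-separated.

Put $\mathbf b_y=W_O^\top\mathbf u_y$. Applying (G5) first to the $\mathbf u_y$ and then to $W_O^\top$ shows that the Gram matrix of the vectors $\sqrt H\,\mathbf b_y$ is entrywise within $1/10$ of the identity. Hence, for $t'\ne t$ and $y'\ne y$,

$$
|\mathbf q_t|\ge cT,\qquad 1-\langle\hat{\mathbf q}_t,\hat{\mathbf q}_{t'}\rangle\ge c,\qquad \langle\mathbf b_y-\mathbf b_{y'},\hat{\mathbf b}_y\rangle\ge c,\qquad |\mathbf b_y|\le C.\tag{4}
$$

The $\bar z_t$ are fixed and bounded, so we also have $|\langle\mathbf u_y,\bar z_t\rangle|\le C\sqrt\lambda$ for all $t,y$.

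**Selection.** Condition on $W_Q$, $W_O$ and the $\mathbf u_y$, and define $j(t,y)$ by (2). Apply Lemma 3.2 with $\Gamma=(W_K;W_V)$ and $e=(\hat{\mathbf q}_t,\hat{\mathbf b}_y)/\sqrt2$. It gives

$$
\mathbf k_{j(t,y)}=\tau\hat{\mathbf q}_t+\xi_{t,y},\qquad \mathbf v_{j(t,y)}=\tau\hat{\mathbf b}_y+\xi'_{t,y}.
$$

The number $\tau=\mu/\sqrt2$ is the same for all $t,y$, and $\tau\ge c\sqrt{\ln n}$ by (G2). By the lemma and Gaussian tails,

$$
|\langle\hat{\mathbf q}_{t'},\xi_{t,y}\rangle|,\quad |\langle\mathbf b_{y'},\xi'_{t,y}\rangle|,\quad |\langle\hat{\mathbf q}_t,W_Kx\rangle|\ \le\ C\sqrt\lambda\tag{5}
$$

for all $t,t',y,y'$ and all $x\in\mathcal C$.

**Keys.** For $t'\ne t$, (4) and (5) give

$$
\langle\hat{\mathbf q}_t,\ \mathbf k_{j(t,y)}-\mathbf k_{j(t',y')}\rangle\ge c\tau-C\sqrt\lambda\ge c\sqrt{\ln n},
$$

because $\ln n\ge C\lambda$. This proves property 1. The same bound holds with $W_Kx$ in place of $\mathbf k_{j(t',y')}$. Moving the keys adds at least $cr$ to each gap. Multiplying by $|\mathbf q_t|\ge cT$ proves property 2.

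**Values.** Let $z'=\bar z_t+W_O\mathbf v_{j(t,y)}$. For $y'\ne y$, (4) and (5) give

$$
\langle\mathbf u_y-\mathbf u_{y'},z'\rangle\ge c\tau-C\sqrt\lambda .
$$

The vector $\phi(W_1\mathcal N(z'))$ has norm at most $C\sqrt d$ and does not depend on $W_2$. Conditioned on everything except $W_2$, the inner product of the MLP output with any $\mathbf u_{y'}$ is thus a centered Gaussian of variance at most $C$. All these inner products are at most $C\sqrt\lambda$ in absolute value.

The final state has norm at most $C$ by (3), so normalization costs only a constant factor. The margin is at least $c\sqrt{\ln n}\ge2$. $\square$

### B.2 Proof of Proposition 3.4

Let $\Lambda$ be as in Lemma 3.1, and put

$$
\eta=\frac{\gamma}{10\Lambda},\qquad s^2=2\ln\bigl(4D(p+1)\bigr),\qquad m=\bigl\lceil(2\sqrt p\,\rho^2e^{2B}s/\eta)^2\bigr\rceil .
$$

Fix $\mathtt y\in\mathcal Y$, a cache that generates it, and the corresponding run. Consider a head with $n'$ entries. If $n'\le m$, keep them all. Otherwise sample $m$ entries uniformly with replacement, and give each multiplicity $n'/m$.

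For a query of the run, let $P=\sum_je^{\langle\mathbf q,\mathbf k_j\rangle}\mathbf v_j$ and $Z=\sum_je^{\langle\mathbf q,\mathbf k_j\rangle}$, summed over the cache. Let $P',Z'$ be their sampled versions. By Hoeffding's inequality and a union bound, some sample makes $Z'-Z$ and every coordinate of $P'-P$ at most $n'\rho e^Bs/\sqrt m$ in absolute value, for all of the at most $D$ queries.

Let $Z_{\rm live}$ be the live part of the denominator. Since $Z'\ge n'e^{-B}$ and $|\mathbf o|\le\rho$, the head output changes by

$$
\frac{|P'-P-(Z'-Z)\mathbf o|}{Z'+Z_{\rm live}}\le\frac{2\sqrt p\,\rho^2e^{2B}s}{\sqrt m}\le\eta .
$$

Next round each remaining key and value to a fixed $\eta/\rho^2$-net of the ball of radius $\rho$. This changes head outputs by at most a further $3\eta$.

After doing this in every head, the original run is a $4\eta$-approximate run for the new cache. By Lemma 3.1, each output logit moves by at most $0.4\gamma$, so the new cache still generates $\mathtt y$.

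Distinct outputs therefore have distinct new caches. Each head has at most $(n+1)(3\rho^3/\eta)^{2p\min\{n,m\}}$ possible new caches. Taking logarithms and summing over the $LH$ heads proves the bound. $\square$

### B.3 The Reachable States

For each token $\mathtt a$ and position $i\le3n^2$, let $Z^0_{\mathtt a,i}=\{e_{\mathtt a}+\pi_i\}$. Write $Z^\ell=\bigcup_{\mathtt a,i}Z^\ell_{\mathtt a,i}$ and $X^\ell=\mathcal N(Z^\ell)$. Using the weights of layer $\ell$, define

$$
O^{\ell,h}=\mathrm{conv}(W_V^hX^{\ell-1}),\qquad
Z^\ell_{\mathtt a,i}=(\mathrm{id}+\mathrm{MLP}\circ\mathcal N)\Bigl(Z^{\ell-1}_{\mathtt a,i}+\sum_hW_O^hO^{\ell,h}\Bigr).
$$

Every head output is a convex combination of that head's values. So $Z^\ell_{\mathtt a,i}$ contains every state that token $\mathtt a$ can have at position $i$ after layer $\ell$, under any of the modifications in Theorem 2.1.

**Lemma B.1.** Suppose $d\ge C\ln n$ and $|\mathcal V|\le n$. With probability at least $1-1/n$, a Gaussian Transformer satisfies (3) and the following, for a constant $\delta>0$ and every $\ell$.

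1. Any family containing at most one vector from each $Z^\ell_{\mathtt a,i}$ is $\delta$-separated.
2. In every head of layer $\ell$, $|\langle W_Qx,W_Kx'\rangle|\le CT\sqrt{\ln n}$ for all $x,x'\in X^{\ell-1}$.

*Proof.* There are at most $4n^2$ embedding vectors $e_{\mathtt a},\pi_i$. We use polynomially many events, and choose constants so that their total failure probability is at most $1/n$. By (G5), we may assume (3), and that the Gram matrix of the embedding vectors is entrywise within $1/40$ of the identity.

By (3), the maps $W_O^hW_V^h$ and $\mathrm{id}+\mathrm{MLP}\circ\mathcal N$ are $C$-Lipschitz, and they fix the origin. Induction with (G1) gives

$$
\mathrm{rad}(Z^\ell)\le C,\qquad \omega(Z^\ell),\ \omega(X^\ell)\le C\sqrt{\ln n}.\tag{6}
$$

The same bounds hold for the states just before each MLP.

The inputs to each $W_O^h$ or $W_2$ thus form a set $A$ of radius at most $C\sqrt d$ and width at most $C\sqrt{d\ln n}$. This set depends only on earlier matrices. Let $W$ be the matrix in question and $e$ an embedding vector. Conditioned on the embeddings and earlier matrices, $W^\top e$ is a standard Gaussian vector times a scalar of size at most $C/d$. By (G3),

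$$
\sup_{a\in A}|\langle e,Wa\rangle|\le C\sqrt{(\ln n)/d}.
$$

Sum this over the $L(H+1)$ updates to the state and use $d\ge C\ln n$. For every $z\in Z^\ell_{\mathtt a,i}$, the product $\langle z,e\rangle$ is then within $1/10$ of $1$ if $e\in\{e_{\mathtt a},\pi_i\}$, and within $1/10$ of $0$ for every other embedding vector. In particular, $|z|\ge1/2$.

Now take $z,z'$ from the sets of two different pairs, with $|z|\le|z'|$. Choose an embedding vector $e$ that belongs to the first pair but not the second. Then $\langle\hat z-\hat z',e\rangle\ge0.8/|z|\ge c$. This proves part 1.

For part 2, the set $W_QX^{\ell-1}$ has radius at most $CT$ and width at most $CT\sqrt{\ln n}$, by (3), (6) and (G1). Both it and $X^{\ell-1}$ are independent of $W_K$. By (G4), the supremum of $\pm\langle W_Qx,W_Kx'\rangle$ has conditional mean at most $CT\sqrt{\ln n}$. It is a $CT$-Lipschitz function of $W_K$, so (G3) completes the proof. $\square$

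### B.4 Proof of Theorem 2.1(a)

Here $c$ denotes the constant in the theorem, and we choose it last. Put $\lambda=2c\Psi$. The hypotheses give $\lambda\ge1$, $d\le e^\lambda$ and $N:=K|\mathcal V|\le e^\lambda$. On the event (3), Lemma 3.1 applies with $\rho=Cd$, including to moved keys. Hence $\rho\Lambda\le e^{C\lambda}$.

Let $R=\lceil e^{A\lambda}\rceil$ for a large constant $A$. Let $S_0$ be the first $R^2$ positions, split into $R$ blocks of size $R$. If $c$ is small in terms of $A$, then $R^2\le n/4$.

For $t=(i,\mathtt a)\in[K]\times\mathcal V$, define the **reference states** of $t$ by processing $\mathtt a$ at position $n+i$ with every ordinary head attending only to $S_0$.

**The ballast dominates the ordinary heads.** Fix an ordinary head. Its reference queries $\mathbf q_t$, and all cache and reference states entering its layer, are independent of its $W_K$. Condition on them, with the cache states separated as in Lemma B.1. For each $t$, the logit on a normalized state $x$ has the form $|\mathbf q_t|\langle g,x\rangle$ with $g$ standard Gaussian. Two estimates follow.

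- Any given state has logit above $s|\mathbf q_t|$ with probability at most $e^{-s^2/2}$.
- By (G2) and (G3), the largest logit in a given block is below $(c_2\sqrt{\ln R}-s)|\mathbf q_t|$ with probability at most $e^{-s^2/2}$, where $c_2>0$ is a constant.

Take $s=C\sqrt\lambda$ with $C$ independent of $A$, and take $A$ large enough that $c_2\sqrt{\ln R}\ge2s$. By Markov's inequality and union bounds, the following hold except with probability $CN^2e^{-s^2/2}\le e^{-\lambda}$.

- For every ordinary head and every $t$, at least $R/2$ blocks contain a logit of at least $s|\mathbf q_t|$.
- For every ordinary head and every $t$, all reference states have logit at most $s|\mathbf q_t|$.
- At least $3n/4$ cache positions have logit at most $s|\mathbf q_t|$ for all ordinary heads and all $t$ simultaneously.

Let $J$ consist of the positions in the last item that lie outside $S_0$, so $|J|\ge n/2$. For any reference query of an ordinary head, each position of $J$ and each reference state has at most $2/R$ times the attention weight of the whole ballast.

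**The selected tokens dominate the steering head.** Let $z_t$ be the reference state entering layer $L$. Let $\bar z_t$ be $z_t$ plus the reference contributions of that layer's ordinary heads. Let $\mathcal C$ consist of the normalized ballast and reference states entering layer $L$.

These objects and $J$ are independent of the steering head, the last MLP and the $\mathbf u_y$. By Lemma B.1 and (3), they satisfy the hypotheses of Proposition 3.3 with $(2A+2)\lambda$ in place of $\lambda$. Its size condition holds for small $c$, since $p\ge\ln n\ge\lambda/(2c)$. We obtain positions $j(t,y)$.

None of the events used so far depends on $f$. Their total failure probability is at most $1/n+2e^{-\lambda}\le e^{-c\Psi}$.

**Matching.** Given $f$, keep $S=S_0\cup\{j(t,f(t))\}_t$ and move the selected steering keys as in Proposition 3.3. Property 1 makes this well defined.

Let $\mathtt w$ be any live sequence of length at most $K$. Consider the run in which position $n+i$ has the reference states of $t=(i,\mathtt w_i)$, and the steering head there outputs $\mathbf v_{j(t,f(t))}$. By property 3, $f(t)$ wins in this run with margin $2$.

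It remains to bound the errors of this run under $S$. An ordinary head sees at most $2N$ entries besides the ballast, so its error is at most $8\rho N/R$. By property 2, the steering head's error is at most $2\rho(R^2+2N)e^{-c_1\Psi}$.

For large $A$, the first error is at most $1/(2\Lambda)$. Since $\Psi=\lambda/(2c)$, so is the second once $c$ is small. By Lemma 3.1, the exact logits differ from those of this run by at most $1/2$. Thus $f(i,\mathtt w_i)$ wins with margin $1$.

To realize $(\mathtt x,\mathtt y)$, take $f(|\mathtt x|+i-1,\cdot)=\mathtt y_i$. $\square$

### B.5 Proof of Theorem 2.1(b)

Work on the event of Lemma B.1, and apply Proposition 3.4 with $\rho=Cd$ and $\gamma=1/d$. Its prefactor is a fixed power of $d$, so it is at most $e^{\Psi/4}$ when $c$ is small. Small $c$ also forces $\Psi$ and $n$ to be large, because $2\le e^{c\Psi}$.

If $k\ge n^2$, take $B=\infty$. Then $\ln|\mathcal Y|\le2n^{5/4}\le k/3$.

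If $k<n^2$, every position is at most $3n^2$. Since $e^{C\Psi}\le k$ with $C\ge2$, we have $\Psi<\ln n$, and so $\Psi=T(\sqrt{\ln n}+r)$. By Lemma B.1 and (3), every attention logit is at most $C_0\Psi$ in absolute value, even after keys are moved. Here $C_0$ is a constant. Using $\ln n\le\Psi^2$, we get

$$
\ln|\mathcal Y|\le e^{(4C_0+1)\Psi}\le k/3,
$$

provided $C\ge4C_0+2$. In both cases $|\mathcal Y|\le e^{k/3}\le|\mathcal V|^{k/2}$. $\square$

## C Proofs of the Extensions

**Proof of Theorem 5.1.** The lower layers are now arbitrary, so we build the ballast with the ε-net theorem (Haussler and Welzl, 1987). For $0<\theta<1/2$, any finite multiset in $\mathbb R^p$ has a subset of size at most $C(p/\theta)\ln(p/\theta)$ that meets every halfspace containing at least a $\theta$ fraction of the multiset.

Put $\lambda=\ln(\rho dD|\mathcal V|/\zeta)$, $R=\lceil e^{A\lambda}\rceil$ and $\theta=1/(4RDLH)$. Condition on the ordinary heads of the last layer, which satisfy (3) except with probability $\zeta/4$.

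For each ordinary head, choose $R$ such nets in succession, each among the keys not yet chosen for that head. Let $S_0$ be the set of all chosen positions. Then $|S_0|\le e^{C(A+1)\lambda}\le n/4$ if the constant in the theorem is large.

Use the exact run of the dataset under $S_0$ as the reference for the ordinary heads. It has at most $DLH$ ordinary queries. For each query and each net of its head, fewer than $\theta n$ positions outside $S_0$ have a larger logit than every member of the net. Discarding all such positions removes at most $DLHR\theta n=n/4$ of them.

The remaining set $J\subseteq[n]\setminus S_0$ has at least $n/2$ elements. For every ordinary reference query, each $j\in J$ has logit no larger than that of $R$ distinct ballast entries. Its weight is therefore at most $1/R$ times that of the ballast.

Define $z_t$ and $\bar z_t$ from the reference run at the histories. Let $\mathcal C$ consist of the normalized ballast and live states entering layer $L$. These objects and $J$ do not depend on the steering head, the last MLP or the $\mathbf u_y$. By the separation assumptions, Proposition 3.3 applies with a constant multiple of $(A+1)\lambda$ in place of $\lambda$. Its conclusions and the remaining bounds (3) hold except with probability $\zeta/2$.

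Keep $S_0\cup\{j(t,y_t)\}_t$ and move the selected steering keys as before. Complete the reference run by letting the steering head output $\mathbf v_{j(t,y_t)}$ at each history and its exact value elsewhere.

Under the new mask, the ordinary errors are at most $e^{C\lambda}/R$, and the steering errors are at most $e^{C(A+1)\lambda-c_1\Psi}$. Also $\Lambda\le e^{C\lambda}$. Choose $A$ large, and then the constant in the theorem large, so that all errors are at most $1/(2\Lambda)$. By Lemma 3.1, every $y_t$ wins. $\square$

**Proof of Theorem 5.2.** The noise and the deletions affect only the attention weights of the last layer. Its queries and values are unchanged. Fix a head $h$, and write its perturbed key matrix as $W_K+\sigma G$.

By (G2), the normalized states in each $J_{t,h}$ have width at least $\mu=c\sqrt{\ln m}$. A singleton has width zero. Adding a point $x$ to a subset of the unit ball that contains $x'$ raises its width by at most $\mathbb E\langle g,x-x'\rangle_+<1$. We may therefore shrink each $J_{t,h}$ until its width lies in $[\mu,\mu+1]$.

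For each $t$, keep the position $j_{t,h}\in J_{t,h}$ that maximizes $\langle\hat{\mathbf q}_t,Gx_j\rangle$. Delete all other cache entries of the head.

By Lemma 3.2, Gaussian tails and assumption 3, the following hold in all heads with probability at least $1-\zeta$.

- The logit of $\mathbf q_t$ on $j_{t',h}$ is within $B+C\sigma T\sqrt\lambda$ of $\sigma\mu\langle\mathbf q_t,\hat{\mathbf q}_{t'}\rangle$.
- Its logit on every live key is within the same distance of zero.

By assumption 2, the logit of $j_{t,h}$ then exceeds every other logit at history $t$ by at least

$$
\Delta=c\,\sigma T\sqrt{\ln m}-2B-C\sigma T\sqrt\lambda .
$$

There are at most $2D$ other entries, so the head output is within $4\rho De^{-\Delta}$ of $\mathbf v_{j_{t,h}}$. The output logits are $\rho^C$-Lipschitz in the head outputs. The hypothesis on $m$ makes $\Delta$ a large enough multiple of $\lambda$ that they change by less than $\gamma/2$. By assumption 1, $y_t$ wins at every history. $\square$

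## D Relationship to Earlier Work

**Constructed prefixes.** Attention matching, dedicated keys aligned with queries, and overriding by a large mass of entries all come from Lam et al. (2026). Their theorem covers pretrained weights but writes the prefix freely. Hsu and Lai (2026) construct soft prompts for a random one-layer model. Our additions are the selection of keys and values from an existing cache, the ballast that lets one mask serve every head, and the matching limit at every fixed depth.

**Lottery tickets.** Theorem 2.1(a) is analogous to the strong lottery ticket theorem of Malach et al. (2020), in which pruning a random network replaces training. Here every weight is kept, and only whole cached tokens are pruned.

**Limits on control.** Counting approximate descriptions of prompts follows Meyer et al. (2025, 2026), and approximating attention by sampling is standard (Zandieh et al., 2023). Proposition 3.4 combines the two ideas. At fixed depth, it takes effect at a length that is exponential in the logit range and polynomial in the width and scale. Lemma B.1 then bounds that range over all masks at once.

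**Long contexts and temperature.** Yu et al. (2026) show that a long prompt tends to make the answer depend only on the input's length and last token. Theorem 2.1(a) realizes every rule of that form up to length $K$. The scale $T\asymp\sqrt{\ln n}$ is the one at which randomly initialized attention is predicted to concentrate on a few tokens (Giorlandino and Goldt, 2025).
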